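# Plug-and-Play Recertification of Distributed Neural Controllers through Stale Network Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to keep a prescribed $\ell_2$ gain for a network of neural operators along a sequence of plug-and-play (PnP) events that is not known in advance. Existing free parametrizations use either row and column sums of the coupling matrix, which can be very conservative, or its spectral norm, which calls for retuning every subsystem when the norm grows. We show that network-wide retuning is unnecessary. Only the subsystems affected by an event need to read the new norm, and all others may keep arbitrarily old values, provided that every stored value is multiplied by an explicit constant $C_\star\approx2.57$. Each local gain is then at least $1/C_\star$ times the network-norm gain of the most strongly coupled configuration met so far. If events may add links between existing subsystems, no stability-preserving rule that retunes only affected subsystems guarantees a smaller factor. If events only add or remove subsystems, the best factor lies between $\sqrt3$ and $C_\star$. Retuning $r$ further hops reduces the best factor to $1+\Theta(r^{-2})$. These bounds do not depend on network size, degrees, or the number of events. The guarantees hold for each configuration separately, and evaluating the norm still requires network-wide information.

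## 1 Introduction

Networks such as microgrids are extended and reconfigured many times during their service life. PnP control aims to preserve stability through these changes while modifying only the controllers next to each change [2]. Compositional dissipativity [3] suits this aim, because it describes each subsystem by a few parameters, such as an $\ell_2$ gain.

The same approach applies to learning-based control. For a pre-stabilized plant, Internal Model Control (IMC) turns closed-loop stability into a gain bound on an auxiliary operator [4]. This operator can be assembled from local neural operators whose gains are bounded by construction [5]. Explicit choices of the local gains that certify the interconnection were given in [6,7].

Saccani, Massai and Ferrari-Trecate [1] extend this design to PnP networks with two parametrizations. Their *neighbor-based* parametrization is recertified locally, but it limits the hub of a star with $n$ leaves and unit couplings to a gain below $1/n$. Their *network-norm* parametrization allows a gain of order $1/\sqrt n$. However, it needs either a network-wide update after an event, or a bound on all future configurations.

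In this paper, we ask what happens if the network-norm bound is refreshed only at the subsystems affected by an event. Different subsystems then hold bounds from different dates, and most of these bounds may be false for the present network. We show that, taken together, they still form a certificate after multiplication by a universal constant.

*Contributions.* (i) We give a free parametrization that is recertified at the affected subsystems alone and needs no knowledge of future couplings. Its gains are within a factor $C_\star$ of the network-norm gain for the largest coupling norm met so far. (ii) We prove that $C_\star$ is the best possible factor when link additions are allowed, and that the best factor is at least $\sqrt3$ when subsystems are only plugged in. These lower bounds come from unstable examples, so they apply to any method of certification. (iii) We show that extending the retuned region by $r$ hops gives the best factor $1+\Theta(r^{-2})$.

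The closest work is [1]. Local repair of a quadratic certificate is also studied in [8], through sufficient conditions over declared ranges. The conservatism caused by limiting the information available to a certificate is studied in [9]. Our restriction is on which controllers may change, and we measure its cost by competitive analysis [10].

The results rest on a variant of the Heinz inequality [11] whose hypothesis is imposed only on spectral subspaces. That such an inequality holds with some constant follows from standard real interpolation [12]. To our knowledge, its sharp constant and its role in PnP control are new. The proof uses Hirschman's form of the three-lines theorem [13], a tool applied to matrix inequalities in [14].

Section 2 formulates the problem. Section 3 presents the parametrization and its optimality, and Section 4 treats larger update regions. Section 5 gives an example and Section 6 concludes. Proofs are in the appendices.

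### Notation

The symbol $\|\cdot\|$ denotes the Euclidean, spectral, $\ell_2$ or $L^2$ norm. For $\Lambda\succ0$, $P_s(\Lambda)$ is the orthogonal projector onto the eigenvectors of $\Lambda$ with eigenvalue at most $s$. Convolution is denoted by $*$, and integrals without limits are over $\mathbb R$. We use the probability densities

$$
p_a(\xi)=\frac{a}{\pi(a^2+\xi^2)},\qquad \omega(\xi)=\frac1{\cosh\pi\xi}.
$$

## 2 Plug-and-play histories and problem formulation

### 2.1 Interconnected operators and the network gain certificate

We adopt the architecture of [1]. Each node $i$ of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ carries a local operator $\mathbf z^{[i]}=\mathbf R^{[i]}(\mathbf v^{[i]})$. This operator has *gain* $\gamma^{[i]}$ if it admits a nonnegative storage function for the supply rate $(\gamma^{[i]})^2\|v^{[i]}\|^2-\|z^{[i]}\|^2$. The interconnection

$$
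\mathbf v=M\mathbf z+M_{ve}\hat{\mathbf e},\qquad \mathbf u=M_{uz}\mathbf z \tag{1}
$$

is assumed well posed and defines the operator $\mathbf R:\hat{\mathbf e}\mapsto\mathbf u$. The coupling matrix $M$, called $M_{vz}$ in [1], has nonzero off-diagonal blocks only on links of $\mathcal G$. It need not be square, symmetric, or nonnegative.

**Assumption 1.** There is a known $\bar h>0$ such that $\|M_{ve}\|\le1$ and $\|M_{uz}\|^2\le\bar h$ in every configuration.

Fix a target gain $\gamma_{\mathbf R}>0$. The *network gain certificate* asks for multipliers $\alpha^{[i]}\ge0$ such that, for all $z$ and $e$,

$$
\sum_i\alpha^{[i]}(\gamma^{[i]})^2\big\|(Mz+M_{ve}e)^{[i]}\big\|^2+\|M_{uz}z\|^2
\le\sum_i\alpha^{[i]}\|z^{[i]}\|^2+\gamma_{\mathbf R}^2\|e\|^2. \tag{2}
$$

By [1, Prop. 2], (2) implies $\|\mathbf u\|\le\gamma_{\mathbf R}\|\hat{\mathbf e}\|+\beta_R$, where $\beta_R$ depends on the initial controller state. For a pre-stabilized plant with an exact internal model, the IMC loop is then $\ell_2$-stable [1,4]. As in [1], this is a statement about each configuration. We make no claim about trajectories that undergo infinitely many switches.

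### 2.2 PnP histories and update constraints

A *history* is a sequence of configurations with graphs $\mathcal G_k$ and coupling matrices $M_k$, $k=0,1,\dots$ Each event adds or removes subsystems or links, together with their coupling blocks. All other blocks are unchanged. A subsystem that leaves and returns counts as new.

The *affected set* $\mathcal A_k\subseteq\mathcal V_k$ consists of the new subsystems and those whose neighborhood or plant model changes [1, Def. 1]. We set $\mathcal A_0=\mathcal V_0$. For $r\ge0$, let $\mathcal A_k^r$ be the set of subsystems within $r$ hops of $\mathcal A_k$ in $\mathcal G_k$.

**Definition 1.** A *rule of radius $r$* assigns gains $\gamma_k^{[i]}$ as a function of the history up to event $k$, subject to

$$
\gamma_k^{[i]}=\gamma_{k-1}^{[i]},\qquad i\in\mathcal V_k\setminus\mathcal A_k^r. \tag{3}
$$

The rule is *safe* if, in every configuration, $\mathbf R$ is $\ell_2$-stable for all strictly causal local operators with the assigned gains.

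Radius zero corresponds to the PnP update constraint of [1]. A rule that maintains (2) is safe.

### 2.3 The recertification problem

Given a bound $\nu\ge\|M\|$ and the common readout bound $\bar h$, the network-norm parametrization [1, Thm. 2] produces gains satisfying

$$
\gamma^{-2}>\frac{\bar h}{c}+\frac{\nu^2\gamma_{\mathbf R}^2}{\gamma_{\mathbf R}^2-c},\qquad c\in(0,\gamma_{\mathbf R}^2).
$$

Minimizing over $c$ shows that the supremum of these gains is

$$
\gamma_{\rm norm}(\nu)=\frac1{b+\nu},\qquad b:=\frac{\sqrt{\bar h}}{\gamma_{\mathbf R}}. \tag{4}
$$

When $M$ is symmetric, $M_{ve}=I$ and $M_{uz}=\sqrt{\bar h}\,I$, no common gain above $\gamma_{\rm norm}(\|M\|)$ can guarantee $\gamma_{\mathbf R}$. Indeed, for $\gamma\|M\|<1$, the local operators $z_{t+1}=\gamma v_t$ give the network gain $\sqrt{\bar h}\,\gamma/(1-\gamma\|M\|)$.

**Definition 2.** Let $\bar\nu_k:=\max_{l\le k}\|M_l\|$. A rule is *$C$-competitive* if, on every history,

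$$
\gamma_k^{[i]}\ge\gamma_{\rm norm}(\bar\nu_k)/C\qquad\text{for all }k\text{ and }i\in\mathcal V_k .
$$

The benchmark is the gain that the common-bound design of [1, Sec. 3.4] would obtain if the configurations $0,\dots,k$ were announced beforehand. Our problem is to find the smallest $C$ achieved by a safe rule.

At radius zero, $\bar\nu_k$ cannot be replaced by the current norm. To see this, start from the complete bipartite graph $K_{n,n}$ with couplings $\kappa$. Any subsystem can be left, unaffected, as the hub of a star of norm $\kappa\sqrt n$ by removing the others on its side. All initial gains would therefore have to be at least $1/(C(b+\kappa\sqrt n))$. Since the initial norm is $\kappa n$, safety for large $\kappa$ forces $C\ge\sqrt n$.

## 3 Recertification with stale network norms

Each subsystem stores one number $\lambda^{[i]}$. At event $k$, a bound $\hat\nu_k\ge\|M_k\|$ is evaluated, and

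$$
\lambda_k^{[i]}=\begin{cases}\hat\nu_k,& i\in\mathcal A_k^r,\\[2pt] \lambda_{k-1}^{[i]},&\text{otherwise.}\end{cases} \tag{5}
$$

### 3.1 What stale bounds certify

Let

$$
H_k=\begin{bmatrix}0&M_k\\ M_k^\top&0\end{bmatrix},
$$

and let $\Lambda_k$ be the diagonal matrix with entry $\lambda_k^{[i]}$ on every input and output coordinate of subsystem $i$.

**Proposition 1.** *Apply (5) with positive bounds $\hat\nu_k$. For every $s>0$ and every real polynomial $q$ of degree at most $r+1$ with $|q|\le1$ on $[-1,1]$,*

$$
\|q(H_k/s)\,P_s(\Lambda_k)\|\le1 .
$$

*In particular, $\|H_kP_s(\Lambda_k)\|\le s$.*

The proof is in Appendix A. Its idea is that all present couplings of the subsystems storing at most $s$ already existed together in one past configuration of norm at most $s$.

To turn this property into a certificate, define

$$
\varrho(\xi):=\frac{4}{\pi(1+4\xi^2)}-\frac1{\cosh\pi\xi},\qquad
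C_\star:=\frac1{\sqrt2}\exp\Big(-\frac12\int\varrho\log\varrho\Big). \tag{6}
$$

Appendix B shows that $\varrho$ is a probability density and that $2\pi\le C_\star^2\le17\pi/8$. Hence $2.50<C_\star<2.59$. Quadrature gives $C_\star\approx2.57$.

**Proposition 2.** *Let $H$ and $\Lambda\succ0$ be real symmetric matrices with $\|HP_s(\Lambda)\|\le s$ for all $s>0$. Then*

$$
\|\Lambda^{-1/2}H\Lambda^{-1/2}\|\le C_\star .
$$

*No smaller constant is valid in all dimensions.*

The proof is in Appendix B. For comparison, the Heinz inequality gives the constant $1$ under the stronger hypothesis $\|H\Lambda^{-1}\|\le1$.

### 3.2 Stale-norm free parametrization

**Theorem 1.** *Let Assumption 1 hold, fix $C\ge C_\star$, and apply (5) with $r=0$ along any history. For free variables $\eta_k^{[i]}\in\mathbb R$, set*

$$
\alpha_k^{[i]}=\gamma_{\mathbf R}\sqrt{\bar h}\,\big(b+C\lambda_k^{[i]}\big),\qquad
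\gamma_k^{[i]}=\frac1{b+C\lambda_k^{[i]}+(\eta_k^{[i]})^2}. \tag{7}
$$

*Then (2) holds in every configuration, for all values of the free variables. If unaffected subsystems keep their free variables, then (3) holds. With $C=C_\star$, $\hat\nu_k=\|M_k\|$ and $\eta_k^{[i]}=0$, the rule is $C_\star$-competitive.*

The proof is in Appendix C. An unaffected subsystem keeps its gain, its multiplier and its neural weights, so its local operator is unchanged. Since (7) is free, every iterate of unconstrained training satisfies the prescribed network gain. The factor $C_\star$ is paid once and does not compound over events.

### 3.3 Optimality

One might hope to do better by using the entire history, or a sharper certificate than (2). The next result limits both possibilities.

**Theorem 2.** *Consider a safe, $C$-competitive rule of radius zero.*

*(i) Necessarily $C\ge C_\star$. This remains true if the rule only has to handle histories in which each event adds one link.*

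*(ii) If the rule only has to handle histories in which each event plugs in one subsystem with its links, then $C\ge\sqrt3$.*

*Both statements hold already for scalar channels and symmetric coupling matrices with real, possibly negative, entries.*

The proof is in Appendix D. For (i), it converts nearly extremal matrices for Proposition 2 into PnP histories. Together with Theorem 1, this shows that the optimal factor for the histories of Section 2.2 is exactly $C_\star$.

## 4 Enlarged update regions

If subsystems near the affected set may also be retuned, Proposition 1 applies to Chebyshev polynomials of higher degree. This lowers the required inflation.

**Theorem 3.** *Let Assumption 1 hold, let $r\ge1$, and define*

$$
C_r:=\Big(1+\frac{2}{(r+1)\sqrt{r(r+2)}}\Big)^2 .
$$

*Then Theorem 1 holds at radius $r$ with $C_r$ in place of $C_\star$. Conversely, every safe, $C$-competitive rule of radius $r$ has*

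$$
C\ge1+\frac1{10(r+1)^2},
$$

*even if each event plugs in only one subsystem.*

The proof is in Appendix E. For example, $C_2<1.53$, $C_3<1.28$ and $C_5<1.12$. Thus a radius of order $\varepsilon^{-1/2}$ is necessary and sufficient for a factor $1+\varepsilon$, whatever the size of the network.

## 5 Numerical example

Consider a hub to which $100$ leaves are plugged in one at a time. We take scalar channels, unit symmetric couplings, $M_{ve}=M_{uz}=I$ and $\gamma_{\mathbf R}=25$, so that $b=0.04$. With exact norms, leaf $j$ stores $\sqrt j$ and the hub finally stores $10$.

Stale values are unsafe without inflation. Taking $C=1$ and $\eta=0$ in (7), the local operators $z^{[i]}_{t+1}=\gamma^{[i]}v^{[i]}_t$ give a state matrix with spectral radius

$$
\Big(\frac1{b+10}\sum_{j=1}^{100}\frac1{b+\sqrt j}\Big)^{1/2}\approx1.35 .
$$

The table compares the three certified designs after the last event, each at the supremum of its gains.

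| Parametrization | Smallest local gain | Gains set at the last event |
|---|---|---|
| Neighbor-based [1] | 0.010 | 2 |
| Network-norm, recomputed [1] | 0.100 | 101 |
| Stale-norm, $C=2.6$ | 0.038 | 2 |

With $n$ leaves, the improvement of the smallest gain over the neighbor-based design grows as $\sqrt n$. The comparison concerns the smallest gain only: here the neighbor-based design gives the leaves larger gains than (7) does.

## 6 Conclusions

Network-norm certificates can be maintained under the PnP update constraint without knowing future couplings. Outdated norms suffice after inflation by $C_\star$, and this factor is optimal when link additions are allowed. Retuning $r$ additional hops reduces the excess to order $r^{-2}$. The exact factor for events that only add or remove subsystems remains open within $[\sqrt3,C_\star]$.

## A Proof of Proposition 1

Pad $H_0,\dots,H_k$ with zeros so that they act on one space. Let $E_i$ project onto the coordinates of subsystem $i$. If $i\in\mathcal V_l\setminus\mathcal A_l$, event $l$ leaves block row and block column $i$ of the coupling matrix unchanged. Hence $H_lE_i=H_{l-1}E_i$.

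Now let $i\in\mathcal V_l\setminus\mathcal A_l^r$. For $j\le r$, the range of $H_l^jE_i$ is supported within $r$ hops of $i$, where no subsystem is affected. Induction on $j$ gives

$$
H_l^jE_i=H_{l-1}^jE_i,\qquad j\le r+1. \tag{8}
$$

Let $S=\{i\in\mathcal V_k:\lambda_k^{[i]}\le s\}$, which we may assume nonempty. Let $l\le k$ be the last event at which a member of $S$ was refreshed. That member still stores $\hat\nu_l$, so $\|H_l\|\le\hat\nu_l\le s$. All members of $S$ are present from event $l$ on, and none is refreshed later. By (8),

$$
q(H_k/s)P_s(\Lambda_k)=q(H_l/s)P_s(\Lambda_k).
$$

The right side has norm at most one by the spectral theorem. ∎

## B Proof of Proposition 2

We use three classical facts.

**(F1)** [15, Ch. II] The Laplace transform $F$ of $f\in L^2(0,\infty)$ satisfies $\int|F(\mathrm i\xi)|^2d\xi=2\pi\|f\|^2$ and

$$
\log|F(1+\mathrm i\xi)|\le\big(p_1*\log|F(\mathrm i\,\cdot)|\big)(\xi).
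$$

Every nonnegative $\varphi\in L^2(\mathbb R)$ with $\int p_1|\log\varphi|<\infty$ is the boundary modulus of such a transform for which equality holds. This transform is called outer.

**(F2)** [13] Consider a vertical strip of width one and the real point $\zeta_0$ on its midline. The harmonic measure at $\zeta_0$ has density $\omega/2$ on each boundary line. If $\Phi$ is analytic and bounded on the closed strip, then $\log|\Phi(\zeta_0)|$ is at most the mean of $\log|\Phi|$ under this measure.

**(F3)** [16, Ch. I] Let $m$ be analytic on $|\operatorname{Re}\zeta|<1/2$, with uniformly bounded $L^2$ norms on vertical lines. Then $m(\zeta)=\int\tau(t)e^{\zeta t}dt$ for some $\tau$ with $e^{|t|/2}\tau\in L^2$. The identity extends to the boundary lines in the $L^2$ sense.

### B.1 The constant

The Fourier transforms of $\omega$ and $p_a$ are $\operatorname{sech}(t/2)$ and $e^{-a|t|}$. Since $(1+e^{-|t|})\operatorname{sech}(t/2)=2e^{-|t|/2}$,

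$$
\omega*p_1=2p_{1/2}-\omega=\varrho .
$$

Thus $\varrho$ is a probability density, and $c/(1+\xi^2)\le\varrho\le1/\pi$ for some $c>0$.

By (F1), there is $g\in L^2(0,\infty)$ with $\|g\|=1$ whose transform $G$ is outer and satisfies $|G(\mathrm i\xi)|^2=2\pi\varrho(\xi)$. Define

$$
w(\xi):=\frac{|G(1+\mathrm i\xi)|^2}{2\pi}=\exp\big((p_1*\log\varrho)(\xi)\big).
$$

Fubini's theorem gives $\int\omega\log w=\int\varrho\log\varrho$. The substitution $\cos\theta=\omega(\xi)$ gives $\int\omega\log\omega=-\log2$. Therefore

$$
\int\omega\log\frac\omega w=2\log C_\star. \tag{9}
$$

We will use the identity $p_1*\log(1+\xi^2)=\log(4+\xi^2)$. It implies $c/(4+\xi^2)\le w\le1/\pi$.

It also yields the stated bounds on $C_\star$. Since $\varrho$ is a mixture of translates of $p_1$, concavity of entropy gives $-\int\varrho\log\varrho\ge\log4\pi$. By the inequalities of Gibbs and Jensen, and $\int\omega\xi^2=1/4$,

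$$
-\int\varrho\log\varrho\le-\int\varrho\log p_1=\log\pi+\int\omega\log(4+\xi^2)\le\log\frac{17\pi}4 .
$$

### B.2 Upper bound

Fix a real unit vector $x$ and set $\phi(\xi)=\|H\Lambda^{-1-\mathrm i\xi}x\|$. The entire function

$$
\Phi(\zeta)=x^\top\Lambda^{\zeta-1}H\Lambda^{-\zeta}x
$$

is bounded on $0\le\operatorname{Re}\zeta\le1$. Since $H$ is symmetric and $\Lambda^{\mathrm i\xi}$ is unitary, both $|\Phi(\mathrm i\xi)|$ and $|\Phi(1+\mathrm i\xi)|$ are at most $\phi(\xi)$. By (F2),

$$
\log|\Phi(1/2)|\le\int\omega\log\phi. \tag{10}
$$

Extend $g$ by zero to negative arguments. For $u\in\mathbb R$, define

$$
x(u)=g(uI-\log\Lambda)\,x,\qquad y(u)=e^{-u}Hx(u).
$$

The vector $x(u)$ lies in the range of $P_{e^u}(\Lambda)$, so $\|y(u)\|\le\|x(u)\|$ by hypothesis. Moreover, $\int\|x(u)\|^2du=1$ and

$$
\int y(u)e^{-\mathrm i\xi u}du=G(1+\mathrm i\xi)\,H\Lambda^{-1-\mathrm i\xi}x .
$$

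Plancherel's theorem gives $\int w\phi^2\le1$. By Jensen's inequality, $\int\omega\log(w\phi^2/\omega)\le0$. With (9), this reads $\int\omega\log\phi\le\log C_\star$.

By (10), $|x^\top\Lambda^{-1/2}H\Lambda^{-1/2}x|\le C_\star$ for every unit vector $x$. This proves the inequality.

### B.3 Sharpness

*Step 1: an embedding inequality.* Let $\mu=\omega/w$, and let $F$ be the Laplace transform of $f\in L^2(0,\infty)$. By (F1) and Jensen's inequality,

$$
\frac{|F(1+\mathrm i\xi)|^2}{w(\xi)}\le\Big(p_1*\frac{|F(\mathrm i\,\cdot)|^2}{\varrho}\Big)(\xi).
$$

Integrating against $\omega$ and using $\omega*p_1=\varrho$ gives

$$
\frac1{2\pi}\int\mu(\xi)\,|F(1+\mathrm i\xi)|^2d\xi\le\|f\|^2. \tag{11}
$$

*Step 2: a convolution kernel.* The function $\mu$ is even, positive, continuous and integrable, and $|\log\mu|=O(1+|\xi|)$. On the strip $|\operatorname{Re}\zeta|<1/2$, let $U$ be the Poisson integral of the boundary values $\frac12\log\mu$ on both lines. Let $m$ be the analytic function with $|m|=e^U$ and $m(0)>0$.

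By symmetry, $m(-\zeta)=m(\zeta)=\overline{m(\bar\zeta)}$. By (F2) and (9), $m(0)=C_\star$. Jensen's inequality bounds $|m|^2$ by the Poisson integral of $\mu$, whose integral over any vertical line equals $\int\mu$.

Hence (F3) provides a real, even, integrable kernel $\tau$ with $\int\tau=C_\star$. The Fourier transform of $e^{t/2}\tau(t)$ has squared modulus $\mu$.

*Step 3: an operator with the nested bounds.* For compactly supported $f\in L^2(\mathbb R)$, define

$$
(\mathcal Hf)(s)=\int e^{s/2}\,\tau(s-s')\,e^{s'/2}f(s')\,ds'.
$$

This is the convolution of $e^{t/2}\tau(t)$ with $e^sf(s)$. Suppose that $f$ is supported in $(-\infty,0]$. By Plancherel's theorem, $\|\mathcal Hf\|^2$ equals the left side of (11) for the function $f(-\,\cdot)$. Hence $\|\mathcal Hf\|\le\|f\|$. Translating $f$ gives

$$
\|\mathcal Hf\|\le e^u\|f\|\qquad\text{if }\operatorname{supp}f\subseteq(-\infty,u]. \tag{12}
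$$

*Step 4: finite matrices.* For $j=1,\dots,n$, let $e_j$ be the indicator of $((j-1)\delta,j\delta]$, normalized in $L^2$. Put

$$
X_{ij}=\langle e_i,\mathcal He_j\rangle,\qquad \lambda_j=e^{j\delta},\qquad \Lambda=\operatorname{diag}(\lambda_j).
$$

By (12) and Bessel's inequality, $\|XP_s(\Lambda)\|\le s$ for all $s>0$. The matrix $X$ is symmetric because $\tau$ is even.

Take $x_j=\lambda_j^{-1/2}$. Let $\theta(s)=e^{(s-j\delta)/2}$ on the $j$-th interval, and $\theta=0$ outside $(0,n\delta]$. Then

$$
\frac{x^\top Xx}{x^\top\Lambda x}=\int\tau(t)\Big[\frac1{n\delta}\int\theta(s)\theta(s-t)\,ds\Big]dt .
$$

The bracket lies in $[0,1]$ and tends to $1$ pointwise as $\delta\to0$ and $n\delta\to\infty$. By dominated convergence, the quotient tends to $\int\tau=C_\star$. ∎

## C Proof of Theorem 1

We may assume that all $\hat\nu_k$ are positive. Otherwise, add $\varepsilon$ to each of them and let $\varepsilon\downarrow0$ in (2). Drop the index $k$ and set $a=Mz$ and $a'=M_{ve}e$.

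Propositions 1 and 2 give $\|\Lambda^{-1/2}H\Lambda^{-1/2}\|\le C$. Equivalently,

$$
\sum_i\frac{\|a^{[i]}\|^2}{C\lambda^{[i]}}\le\sum_iC\lambda^{[i]}\|z^{[i]}\|^2. \tag{13}
$$

Let $\sigma=\gamma_{\mathbf R}\sqrt{\bar h}$, so that $\sigma b=\bar h$ and $\sigma/b=\gamma_{\mathbf R}^2$. By (7) and the Cauchy–Schwarz inequality,

$$
\alpha^{[i]}(\gamma^{[i]})^2\|a^{[i]}+a'^{[i]}\|^2
\le\sigma\,\frac{\|a^{[i]}+a'^{[i]}\|^2}{C\lambda^{[i]}+b}
\le\sigma\,\frac{\|a^{[i]}\|^2}{C\lambda^{[i]}}+\gamma_{\mathbf R}^2\|a'^{[i]}\|^2 .
$$

Sum over $i$ and apply (13) and $\|a'\|\le\|e\|$. Adding $\|M_{uz}z\|^2\le\sigma b\|z\|^2$ gives (2).

Constraint (3) follows from (5) and (7). With exact norms we have $\lambda_k^{[i]}\le\bar\nu_k$, and hence $b+C_\star\lambda_k^{[i]}\le C_\star(b+\bar\nu_k)$. This proves competitiveness. ∎

## D Proof of Theorem 2

All examples have scalar channels, $M_{ve}=I$ and $M_{uz}=\sqrt{\bar h}\,I$. The graphs can be made connected by including links with zero coupling in the initial configuration.

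*A common reduction.* Suppose that a history ends with a symmetric coupling matrix $M$. For each subsystem $i$, let $s_i>0$ bound all coupling norms up to the last event at which $i$ may be retuned. We claim that, with $S=\operatorname{diag}(s_i)$,

$$
C\ge\|S^{-1/2}MS^{-1/2}\|. \tag{14}
$$

Multiply all couplings in the history by $\kappa>0$. By (3) and competitiveness, the final gains are at least $\gamma_i':=1/(C(b+\kappa s_i))$. The local operators $z^{[i]}_{t+1}=\gamma_i'v_t^{[i]}$ are therefore admissible.

Their interconnection has state matrix $\kappa\operatorname{diag}(\gamma_i')M$, and its input and output matrices are invertible. Safety forces the spectral radius of the state matrix below one. Letting $\kappa\to\infty$ shows that $S^{-1}M$ has spectral radius at most $C$, which is (14).

*Proof of (i).* Take the symmetric matrix $X$ and the levels $\lambda_1<\dots<\lambda_n$ of Appendix B.3. Let $P_j$ project onto the first $j$ coordinates.

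Parrott's theorem [17] states that, if $\|XP_j\|\le\lambda_j$ and $\|P_jX\|\le\lambda_j$, then the trailing $(n-j)\times(n-j)$ block of $X$ can be replaced so that the whole matrix has norm at most $\lambda_j$. Taking symmetric parts, we obtain symmetric matrices $X_j$ with

$$
X_jP_j=XP_j,\qquad \|X_j\|\le\lambda_j,\qquad X_n=X.
$$

Put $X_0=0$ and $D_j=X_j-X_{j-1}$. The first $j-1$ rows and columns of $D_j$ vanish.

We now realize these increments through single link additions. Use subsystems $(i,a)$ with $i\le n$ and $a\le L$, and fix an integer $K$. Label each unordered pair of distinct indices in $\{1,\dots,L\}$ independently and uniformly by some $(j,l)$ with $j\le n$ and $l\le K$. Let $B_{jl}$ be $nK/L$ times the adjacency matrix of the pairs labeled $(j,l)$. Let $J=\mathbf 1\mathbf 1^\top/L$.

We have $B_{jl}=J-I/L+W/L$, where $W$ is symmetric with zero diagonal and independent, centered, bounded entries above the diagonal. Since $\mathbb E\operatorname{tr}W^4=O(L^3)$, the labels can be chosen so that

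$$
\max_{j,l}\|B_{jl}-J\|\to0\qquad(L\to\infty).
$$

The symmetric matrices $Y_{jl}=K^{-1}D_j\otimes B_{jl}$ have zero diagonals and pairwise disjoint supports. Start from zero coupling and insert their links one at a time, taking $(j,l)$ in lexicographic order. Call the insertions with first label $j$ *phase $j$*. Subsystem $(i,a)$ is not affected after phase $i$.

Just before $Y_{jl}$ is started, the coupling matrix equals

$$
\Big(X_{j-1}+\frac{l-1}KD_j\Big)\otimes J+o(1)\qquad(L\to\infty).
$$

By convexity, its norm is at most $\lambda_j+o(1)$. A partly inserted $Y_{jl}$ is dominated entrywise by $K^{-1}|D_j|\otimes B_{jl}$, where $|D_j|$ is the entrywise absolute value. Its norm is therefore $O(1/K)$.

Given $\varepsilon>0$, choose first $K$ and then $L$ large. All norms through phase $j$ are then at most $\lambda_j+\varepsilon$, and the final matrix is within $\varepsilon$ of $X\otimes J$. Apply (14) with $s_{(i,a)}=\lambda_i+\varepsilon$ and let $\varepsilon\downarrow0$. This gives $C\ge\|\Lambda^{-1/2}X\Lambda^{-1/2}\|$, which is arbitrarily close to $C_\star$.

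*Proof of (ii).* Repeat Step 1 of Appendix B.3 with $p_{1/2}$ in place of $\omega$. Then $\varrho$ becomes $p_{3/2}$ and $G(\zeta)=\sqrt3/(\zeta+3/2)$. Hence (11) holds with

$$
\mu(\xi)=\frac{25/4+\xi^2}{3(1/4+\xi^2)} .
$$

Let $\delta_0$ be the unit mass at the origin, and take the finite measure

$$
\tau=\frac1{\sqrt3}\big(\delta_0+2e^{-t}\mathbf 1_{t>0}\,dt\big),\qquad
m(\zeta)=\int e^{\zeta t}d\tau(t)=\frac{3-\zeta}{\sqrt3\,(1-\zeta)} .
$$

Then $|m(1/2+\mathrm i\xi)|^2=\mu(\xi)$ and $m(0)=\sqrt3$. Steps 3 and 4 give matrices $X$ with $\|XP_j\|\le\lambda_j$ and with $x^\top Xx/x^\top\Lambda x$ arbitrarily close to $\sqrt3$. This time $X$ is lower triangular instead of symmetric, because $\tau$ is supported in $[0,\infty)$.

Start with $n$ uncoupled subsystems. At event $j$, plug in a new subsystem linked to each original subsystem $i\ge j$, with symmetric weight $X_{ij}$. The coupling norm after event $j$ is $\|XP_j\|\le\lambda_j$. Neither the $j$-th original subsystem nor the $j$-th new one is affected after event $j$. By (14), $C\ge\|\Lambda^{-1/2}X\Lambda^{-1/2}\|$, and hence $C\ge\sqrt3$. ∎

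## E Proof of Theorem 3

Let $d=r+1\ge2$, and let $T_d$ be the Chebyshev polynomial of degree $d$.

*Upper bound.* By the argument of Appendix C, it suffices to prove $\|\Lambda^{-1/2}H\Lambda^{-1/2}\|\le C_r$. Let $Q=(H^2)^{1/2}$. Since $-Q\preceq H\preceq Q$, it is enough to show that $\|Q^{1/2}\Lambda^{-1/2}\|\le\sqrt{C_r}$. Because $T_d^2$ is even, Proposition 1 gives

$$
\|T_d(Q/s)P_s(\Lambda)\|\le1,\qquad s>0. \tag{15}
$$

Let $E_a$ and $F_{a'}$ be the eigenprojectors of $Q$ and $\Lambda$ for the positive eigenvalues $e^a$ and $e^{a'}$. Put $\psi(h)=2\sinh(h/2)\mathbf 1_{h>0}$, so that $e^{h/2}=e^{-|h|/2}+\psi(h)$. Then

$$
Q^{1/2}\Lambda^{-1/2}=\underbrace{\sum_{a,a'}e^{-|a-a'|/2}E_aF_{a'}}_{Z_1}+\underbrace{\sum_{a,a'}\psi(a-a')E_aF_{a'}}_{Z_2}.
$$

The matrix $Z_1$ is the average, under the density $p_{1/2}(\xi)$, of the contractions $\big(\sum_ae^{\mathrm i\xi a}E_a\big)\Lambda^{-\mathrm i\xi}$. Hence $\|Z_1\|\le1$.

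To bound $Z_2$, let $\beta=(d^2-1)/2$, $g(t)=e^{-\beta t}\mathbf 1_{t\ge0}$ and $\chi=\psi'+\beta\psi$. Since $\psi(0)=0$, we have $\psi=\chi*g$. For $h>0$ and $\vartheta=d^2(e^h-1)$,

$$
\chi(h)=e^{-h/2}\Big(1+\frac\vartheta2\Big),\qquad
T_d(e^h)\ge1+\vartheta+\frac{\vartheta^2}8\ge\Big(1+\frac\vartheta2\Big)\Big(1+\frac\vartheta4\Big).
$$

The bound on $T_d$ holds because all its derivatives at $1$ are nonnegative, $T_d'(1)=d^2$, and $T_d''(1)=d^2(d^2-1)/3\ge d^4/4$.

Set $\chi_0(h)=\chi(h)/T_d(e^h)$ for $h>0$, and $\chi_0(h)=0$ otherwise. Then $0\le\chi_0(h)\le(1+d^2h/4)^{-1}$ for $h>0$, so $\|\chi_0\|\le2/d$.

For unit vectors $x$ and $y$, define $x(u)=\sum_{a'}g(u-a')F_{a'}x$ and $y(u)=\sum_a\chi_0(a-u)E_ay$. Then

$$
y^\top Z_2x=\int y(u)^\top T_d(e^{-u}Q)\,x(u)\,du .
$$

The vector $x(u)$ lies in the range of $P_{e^u}(\Lambda)$. By (15) and the Cauchy–Schwarz inequality,

$$
\|Z_2\|\le\|\chi_0\|\,\|g\|\le\frac2{d\sqrt{d^2-1}} .
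$$

Thus $\|Z_1\|+\|Z_2\|\le\sqrt{C_r}$.

*Lower bound.* Start from a path of $4d$ subsystems with unit symmetric couplings. Its norm is $2\cos\varphi$, where $\varphi=\pi/(4d+1)$. Plug in one subsystem linked to both ends, which creates a ring of norm $2$.

The $2d$ middle subsystems cannot be retuned. Apply (14) with $s_i=2\cos\varphi$ for these subsystems and $s_i=2$ for the others. The all-ones vector gives

$$
C\ge\frac{2(4d+1)}{\sum_is_i}\ge1+\frac{2d}{4d+1}(1-\cos\varphi).
$$

For $d\ge2$, we have $2d/(4d+1)\ge4/9$, $1-\cos\varphi\ge0.49\varphi^2$ and $\varphi\ge2\pi/(9d)$. Hence $C\ge1+1/(10d^2)$. ∎
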